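# Which Divergence for Which Noise? The Bias of Nonnegative Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonnegative matrix approximation (NNMA) is usually carried out with the Bregman divergence that corresponds to the exponential family of the noise. We ask whether its global minimizers then recover the true column space as the number of columns grows. Suppose that the true factors are strictly positive, that the number $M$ of rows and the rank $K$ are fixed with $2\le K\le M-2$, and that each entry averages $\nu$ independent measurements. For every smooth Bregman divergence and every noise law, subject to moment conditions, we determine the slowest power of $1/\nu$ at which the limiting error decays. Matching the divergence to the variance improves $\nu^{-1}$ to $\nu^{-2}$ or better, but for a non-Gaussian exponential family no smooth nondegenerate entrywise loss beats $\nu^{-2}$. The error is always smaller than every power of $1/\nu$ in exactly two cases. One is least squares with constant variance. The other, up to an affine change of variable, is the KL-divergence with noise that is not Poisson, but a Poisson sum of exponential variables. We show that this noise shifts the expected KL objective by a constant plus a boundary term, in every dimension and at every noise level. Consequently, when the true coefficients are bounded away from zero, replacing each Poisson count $q$ by a Gamma$(q)$ variable makes the limiting error of KL-divergence NNMA exponentially small in the size of the counts.

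**Keywords:** Nonnegative matrix factorization, Bregman divergence, incidental parameters, Feller diffusion, bias correction.

## 1 Introduction

A low-rank model is fitted to noisy data in the hope that the fit describes the signal. In nonnegative matrix approximation the data are the columns $a_1,\dots,a_N$ of an $M\times N$ matrix $A$, and one seeks
$$A\approx BC,\qquad B\in\mathbb R_+^{M\times K},\quad C\in\mathbb R_+^{K\times N}.$$
The user must decide how to measure the misfit. Sra and Dhillon [2006] developed algorithms for general Bregman divergences. In their §5.2 they recommend the divergence that corresponds to the distribution of the noise, while observing that a general prescription is hard to give. This rule pairs least squares with Gaussian noise, the KL-divergence with Poisson noise, and the Itakura–Saito divergence with Gamma noise. Its usual justification is that it turns NNMA into maximum likelihood.

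That justification is incomplete. Each new column brings $K$ new unknowns, and in such problems maximum likelihood can converge to the wrong answer [Neyman and Scott, 1948]. We are led to the following question: *given unlimited columns, how far from the true column space does NNMA end up, and for which divergences and noise laws is the error negligible?*

### 1.1 Main contributions

1. We identify the noise for which the KL-divergence is the right objective. It is a Poisson sum of exponentials, which we call *Feller noise*. It changes the expected objective by a constant independent of $B$, plus a boundary term (Theorem 4). If the true $B$ has rank $K$ and the true coefficients are positive, the limiting error is exponentially small in their signal-to-noise ratio. The bound does not involve $M$ (Theorem 6).

2. We classify all smooth Bregman divergences and noise laws, subject to moment conditions, by the order of the limiting error (Theorem 11). Here $2\le K\le M-2$ are fixed, the true factors are strictly positive, and the noise level tends to zero. Up to affine changes, the only pairs of infinite order are least squares with constant variance, and KL with Feller noise.

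3. In the same setting, no smooth nondegenerate entrywise loss has higher order than the matched divergence of a non-Gaussian exponential family (Theorem 12). The rule of Sra and Dhillon is optimal in this sense, although it leaves a bias.

4. We remove most of that bias for Poisson data by randomly reweighting the counts. For a fixed positive model with counts of size $\nu$, maximum likelihood can need $\nu\gg N^{1/3}$ before its bias is negligible against its standard error. After reweighting, $\nu\gg\log N$ suffices, at an arbitrarily small cost in asymptotic variance (Theorem 13).

These results concern global minimizers. They do not assert that a particular algorithm finds one, or that the individual columns of $B$ are identifiable.

### 1.2 Summary of the remainder

Section 2 formulates the problem. Section 3 treats Feller noise, and Section 4 proves the classification. Section 5 gives examples and the correction for Poisson data. Section 6 reviews earlier work.

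## 2 Problem formulation

Given a loss $d$, write $d(a,x)=\sum_i d(a_i,x_i)$ for vectors, and consider
$$\min_{B,C\ge0}\ \sum_{n=1}^N d(a_n,Bc_n).\tag{2.1}$$
An *estimate* is any sequence $(\hat B_N,\hat C_N)$ whose objective is within $o(N)$ of the infimum.

### 2.1 Divergences and noise

The main case is the Bregman divergence
$$d(a,x)=D_\varphi(a;x)=\varphi(a)-\varphi(x)-\varphi'(x)(a-x),$$
for which (2.1) is Problem (P2) of Sra and Dhillon without penalties. We extend $D_\varphi$ by limits to the ends of its domain, and by $+\infty$ beyond them. The choice $\varphi(x)=x\log x$ gives $\mathrm{KL}(a;x)=a\log(a/x)-a+x$.

Let $I\subseteq(0,\infty)$ be an open interval. A *noise family* is a measurable family $(P_t)_{t\in I}$ of laws with mean $t$, variance $V(t)>0$, and cumulants $\kappa_k(t)$. We write $P_t^\nu$ for the law of the average of $\nu$ independent draws from $P_t$.

**Definition 1** (Admissible pair). *A Borel loss $d:\mathbb R^2\to[0,\infty]$ and a noise family are admissible if the following hold for every compact $J\subset I$.*

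1. *The loss is $C^\infty$ on $I\times I$ and vanishes on its diagonal. For some $\lambda>0$, $d(a,x)\ge\lambda\min\{1,(a-x)^2\}$ for all $a\in J$ and all $x$.*
2. *Each absolute moment of $P_t$ is bounded for $t\in J$.*
3. *For $a\sim P_t^\nu$, the quantity $\mathbb E\,d(a,x)^2$ is bounded over $t,x\in J$ and $\nu\ge1$.*

For $D_\varphi$, the first condition holds if $\varphi$ is convex, and is smooth with $\varphi''>0$ on $I$. Given the second condition, the third follows from Jensen's inequality if $\int\varphi^2\,dP_t$ is locally bounded.

The *Feller law* $\mathrm{Fel}(y,\sigma)$ is the law of a sum of $\mathrm{Poisson}(2y/\sigma)$ many independent exponential variables of mean $\sigma/2$. It has mean $y$, variance $\sigma y$, and
$$\mathbb E\,e^{\xi a}=\exp\frac{y\xi}{1-\sigma\xi/2},\qquad \xi<2/\sigma.\tag{2.2}$$
We use the classical fact that the nonnegative solution of
$$da(s)=\sqrt{a(s)}\,dW(s),\qquad a(0)=y,\tag{2.3}$$
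has law $\mathrm{Fel}(y,s)$ at time $s$ [Feller, 1951; Revuz and Yor, 1999, §XI.1].

### 2.2 The problem

**Definition 2** (Model). *A model consists of an entrywise positive $M\times K$ matrix $B$ of rank $K$ and a law for $c$. The support of this law is a compact subset of $(0,\infty)^K$ that spans $\mathbb R^K$, and $y=Bc\in I^M$ on it. The data columns are independent. Each is obtained by drawing $c$ and then, independently, entries $a_i\sim P^\nu_{y_i}$.*

Let $S$ be the column space of $B$, and let $\hat S_N$ be any $K$-dimensional space containing the columns of $\hat B_N$. The distance between two subspaces is the norm of the difference of their orthogonal projectors.

**Definition 3** (Order). *A model has order $j<\infty$ if there are constants $\lambda_1,\lambda_2>0$ such that, for all large $\nu$, every estimate almost surely satisfies*
$$\lambda_1\nu^{-j}\le\liminf_{N\to\infty}\operatorname{dist}(\hat S_N,S)\le\limsup_{N\to\infty}\operatorname{dist}(\hat S_N,S)\le\lambda_2\nu^{-j}.$$
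*It has order $\infty$ if such an upper bound holds for every $j$. The order of an admissible pair, for given $M$ and $K$, is the smallest order of a model.*

Lemma 7 shows that every model has an order. A finite order means that NNMA is inconsistent at all sufficiently small noise levels. Our problem is to compute the order.

## 3 The KL-divergence under Feller noise

This section does not use the positivity assumptions of Definition 2, and the noise level is arbitrary. Let $\mathcal B$ be the set of nonnegative $M\times K$ matrices whose columns sum to one. Restricting $B$ to $\mathcal B$ loses nothing in (2.1). Let $b_i^T$ be the $i$-th row of $B$, and put
$$\ell(a,B)=\min_{c\ge0}\mathrm{KL}(a;Bc).$$
Optimizing the scale of $c$ shows that we may restrict to $\|c\|_1=\|a\|_1$. Hence the minimum is attained and $\ell$ is lower semicontinuous.

### 3.1 The shift identity

Call $a$ *regular for $B$* if the minimum is finite and attained at some $c>0$, and the rows $b_i$ with $a_i>0$ span $\mathbb R^K$.

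**Theorem 4** (Shift identity). *Let $y\in\mathbb R_+^M$, $B\in\mathcal B$ and $\sigma>0$. Let the coordinates of $a(s)$ be independent solutions of (2.3) started at the $y_i$. Then*
$$\mathbb E\,\ell(a(\sigma),B)=\ell(y,B)+\Big[\mathbb E\,\mathrm{KL}(a(\sigma);y)-\frac{K\sigma}{2}\Big]+\delta(y,B),\tag{3.1}$$
*where*
$$0\le\delta(y,B)\le\frac K2\int_0^\sigma\Pr\{a(s)\text{ is not regular for }B\}\,ds.\tag{3.2}$$

The bracket does not depend on $B$, and $y$ need not lie in the cone of $B$.

*Proof.* If $b_i=0$ and $y_i>0$, both sides are infinite, and we take $\delta=0$. If $b_i=0$ and $y_i=0$, the row can be deleted. So assume that no row vanishes. For $\epsilon\ge0$ define
$$\Phi_\epsilon(a)=\inf_{c>0}\Big\{\sum_kc_k-\sum_ia_i\log(b_i^Tc)-\epsilon\sum_k\log c_k\Big\}.$$
Then $\ell(a,B)=\Phi_0(a)+\sum_i(a_i\log a_i-a_i)$.

Let $\epsilon>0$. The objective is strictly convex and has a unique minimizer $c^\epsilon>0$. Put
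$$v_i=\frac{b_i}{b_i^Tc^\epsilon},\qquad H=\sum_ia_iv_iv_i^T,\qquad H_\epsilon=H+\epsilon\operatorname{diag}(c^\epsilon)^{-2}.$$
The Hessian $H_\epsilon$ is positive definite. By the implicit function theorem, $c^\epsilon$ and $\Phi_\epsilon$ extend smoothly to a neighborhood of the closed orthant. Writing $\partial_i=\partial/\partial a_i$, we have
$$\partial_i c^\epsilon=H_\epsilon^{-1}v_i,\qquad \partial_i\Phi_\epsilon=-\log(b_i^Tc^\epsilon),\qquad \partial_i^2\Phi_\epsilon=-v_i^TH_\epsilon^{-1}v_i .$$
Therefore
$$-\sum_ia_i\,\partial_i^2\Phi_\epsilon=\operatorname{tr}(HH_\epsilon^{-1})=:f_\epsilon(a)\in[0,K].\tag{3.3}$$

The optimality conditions give $c^\epsilon_k\ge\epsilon$ and $\|c^\epsilon\|_1=K\epsilon+\|a\|_1$. Thus $\nabla\Phi_\epsilon$ grows at most logarithmically, and the stochastic integral in Itô's formula is a martingale. The generator of $a(s)$ is $\frac12\sum_ia_i\partial_i^2$, so
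$$\mathbb E\,\Phi_\epsilon(a(\sigma))-\Phi_\epsilon(y)+\frac{K\sigma}2=\frac12\int_0^\sigma\mathbb E\,[K-f_\epsilon(a(s))]\,ds.\tag{3.4}$$

We now let $\epsilon\to0$. We have
$$-\epsilon(K\epsilon+\|a\|_1)\le\Phi_\epsilon(a)-\Phi_0(a)\le K\epsilon(1-\log\epsilon).$$
The lower bound uses $\log c_k\le c_k$. The upper bound follows by testing $c+\epsilon\mathbf 1$, where $c$ is optimal for $\epsilon=0$. Since $\mathbb E\,a(\sigma)=y$, the left side of (3.4) tends to the number $\delta(y,B)$ defined by (3.1). It is nonnegative by (3.3).

If $a$ is regular, the unregularized objective has a positive minimizer with a nonsingular Hessian. By the implicit function theorem $c^\epsilon$ converges to it, so $f_\epsilon(a)\to K$. Reverse Fatou applied to (3.4) gives (3.2). □

### 3.2 The boundary term

Suppose that $B$ has rank $K$ and $y=Bc$ with $c>0$. After deleting zero rows, define
$$F=\sum_i\frac{b_ib_i^T}{y_i},\qquad \Lambda(c)=\min_k\frac{c_k^2}{(F^{-1})_{kk}}.$$
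The ratio $\Lambda/\sigma$ is the squared signal-to-noise ratio of the least well determined coefficient.

**Lemma 5** (Boundary term). *Under these assumptions,*
$$\delta(y,B)\le 2K\,9^K\sigma\exp\big(-\Lambda(c)/(784\sigma)\big).$$

*Proof.* Let $R=\Lambda(c)/4$, and consider the vectors $h$ with $h^TFh=R$. By Cauchy–Schwarz, $|h_k|\le c_k/2$. Since $B\ge0$, the numbers $u_i=b_i^Th/y_i$ satisfy $|u_i|\le1/2$. Also $\sum_iy_iu_i^2=R$.

Write $a=a(s)$. By (2.2), $\log\mathbb E\,e^{\xi(a_i-y_i)}\le sy_i\xi^2$ when $s|\xi|\le1$. Take $w_i=u_i$ or $w_i=u_i^2$. In both cases Chernoff's bound with parameter $1/(14s)$ gives
$$\Pr\Big\{\Big|\sum_iw_i(a_i-y_i)\Big|>R/7\Big\}\le2e^{-R/(196s)}.$$

The unit sphere of a $K$-dimensional Euclidean space has a $1/4$-net of at most $9^K$ points. The maximum absolute value of a linear form on the sphere is at most $4/3$ times its maximum on the net. For a quadratic form the factor is $2$ [Vershynin, 2012, Lemmas 5.2–5.4]. So, outside an event of probability at most $4\cdot9^Ke^{-R/(196s)}$, all our vectors $h$ satisfy
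$$\Big|\sum_iu_i(a_i-y_i)\Big|\le\frac{4R}{21},\qquad \sum_ia_iu_i^2\ge\frac{5R}7.$$
The second inequality shows that the rows with $a_i>0$ span $\mathbb R^K$. Using $u-\log(1+u)\ge u^2/3$ for $|u|\le1/2$, we also obtain
$$\mathrm{KL}(a;B(c+h))-\mathrm{KL}(a;Bc)\ge\sum_i(y_i-a_i)u_i+\frac13\sum_ia_iu_i^2\ge\frac R{21}.$$
By convexity, a minimizer lies inside the ellipsoid around $c$, and hence is positive. Thus $a$ is regular. The claim follows from (3.2), since $s\le\sigma$. □

### 3.3 Global minimizers

**Theorem 6** (Recovery). *Let $y_1,y_2,\dots$ be independent copies of a random vector $y\in\mathbb R_+^M$. Given these, let the entries $a_{in}\sim\mathrm{Fel}(y_{in},\sigma)$ be independent. Fix $B\in\mathcal B$. Almost surely, every limit point $\hat B$ of KL estimates $\hat B_N\in\mathcal B$ satisfies*
$$\mathbb E_y\,\ell(y,\hat B)\le\mathbb E_y\,\ell(y,B)+\mathbb E_y\,\delta(y,B).$$
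*In particular, if $B$ has rank $K$ and $y=Bc$ with $c>0$ almost surely, then*
$$\mathbb E_y\min_{c'\ge0}\mathrm{KL}(y;\hat Bc')\le2K\,9^K\sigma\;\mathbb E\,e^{-\Lambda(c)/(784\sigma)}.\tag{3.5}$$

*Proof.* We use Wald's compactness argument. Apply the strong law to $\ell(a_n,B)$, and to $\inf_{B'\in O}\ell(a_n,B')$ for each $O$ in a countable base of $\mathcal B$. If $O$ contains a limit point $\hat B$, then $\hat B_N\in O$ infinitely often. Near-optimality therefore gives
$$\mathbb E\inf_{B'\in O}\ell(a,B')\le\mathbb E\,\ell(a,B).$$
Shrink $O$ to $\hat B$. Lower semicontinuity and monotone convergence yield $\mathbb E\,\ell(a,\hat B)\le\mathbb E\,\ell(a,B)$.

Now apply (3.1) to both sides, conditionally on $y$. The bracket is bounded in $y$, because $\mathrm{KL}(a_i;y_i)\le(a_i-y_i)^2/y_i$, so it cancels. Dropping $\delta(y,\hat B)\ge0$ proves the first claim. Lemma 5 gives the second. □

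### 3.4 Remarks and observations

1. The quantity $\Lambda(c)$ is homogeneous of degree one in $c$. Suppose that each column of $B$ puts mass at least $p$ on rows where the other columns vanish. Then $F\succeq p\operatorname{diag}(c)^{-1}$, so $\Lambda(c)\ge p\min_kc_k$. Thus (3.5) can be small even when most entries of $A$ are zero.

2. The boundary term cannot be omitted. For $M=K=1$ and $y=0$, equation (3.1) gives $\delta=\sigma/2$.

## 4 The order of a divergence

### 4.1 Reduction to a local calculation

Fix an admissible pair. For a $K$-dimensional subspace $T$, let $\rho(a,T)=\inf_{x\in T}d(a,x)$. When $a$ ranges over a compact subset of $I^M$, Definition 1 gives a $\lambda>0$ with
$$\rho(a,T)\ge\lambda\operatorname{dist}(a,T)^2\quad\text{for all }T.\tag{4.1}$$

Let $y\in S\cap I^M$. For $(a,T)$ near $(y,S)$, near-minimizers must lie near $y$, where $d(a,\cdot)$ has a positive definite Hessian. So the minimizer $\hat y$ is unique, and both $\hat y$ and $\rho$ are smooth there.

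We use the chart
$$B_\theta=B+B_\perp\theta,\qquad S_\theta=\operatorname{range}B_\theta,\qquad\theta\in\mathbb R^{(M-K)\times K},$$
where $B$ is a basis of $S$ and $B_\perp$ is an orthonormal basis of $S^\perp$. The symbol $\nabla$ now denotes differentiation in $\theta$.

Define operators $\mathcal D_j$ by the formal identity
$$\exp\Big(\sum_{k\ge2}\frac{s^{k-1}}{k!}\sum_i\kappa_k(y_i)\,\partial_i^k\Big)=\sum_{j\ge0}s^j\mathcal D_j,\tag{4.2}$$
in which the $\kappa_k(y_i)$ are treated as constants. Put $g_j(y,T)=(\mathcal D_j\rho)(y,T)$. We write $O(\nu^{-\infty})$ for a quantity that is $O(\nu^{-j})$ for every $j$.

**Lemma 7** (Reduction). *The order of a model is the least $j\ge1$ such that $\mathbb E_y\nabla g_j(y,S)\ne0$. It is $\infty$ if there is no such $j$.*

*Proof.* By compactness, choose $\eta>0$ so that the following holds whenever $y$ is in the support of the model, $|a-y|\le\eta$ and $|\theta|\le\eta$. The function $\rho(a,S_\theta)$ is smooth, $B_\theta>0$, and $\hat y=B_\theta\hat c$ with $\hat c>0$. Let $\chi$ be the indicator of $|a-y|\le\eta$, and set
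$$r_\nu(\theta)=\mathbb E[\chi\,\rho(a,S_\theta)],\qquad r_\infty(\theta)=\mathbb E\,\rho(y,S_\theta).$$

*The population problem.* For every integer $p\ge1$ we have $\mathbb E|a-y|^{2p}=O(\nu^{-p})$, and hence $\Pr\{\chi=0\}=O(\nu^{-\infty})$. Expand $\rho$ in $a-y$ through degree $2p-1$. Removing $\chi$ from the polynomial costs $O(\nu^{-\infty})$. The expectation of the polynomial is given by (4.2) with $s=1/\nu$, since $P_t^\nu$ has cumulants $\nu^{1-k}\kappa_k(t)$. As $\mathcal D_j$ involves at most $2j$ derivatives,
$$r_\nu(\theta)=\sum_{j<p}\nu^{-j}\,\mathbb E_y\,g_j(y,S_\theta)+O(\nu^{-p}).\tag{4.3}$$
The same argument applies, uniformly, to derivatives in $\theta$.

The support of $c$ spans $\mathbb R^K$. By (4.1), $r_\infty$ therefore has a nondegenerate minimum, of value zero, at $\theta=0$. So for large $\nu$, the functions $r_\nu$ are uniformly strongly convex on a fixed small ball $\Theta$ around zero. Their minimizers $\theta_\nu$ satisfy
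$$|\theta_\nu|\asymp|\nabla r_\nu(0)|.\tag{4.4}$$

*An upper bound for the NNMA objective.* Use the matrix $B_{\theta_\nu}$, with coefficients $\hat c$ when $\chi=1$ and the true $c$ otherwise. By Cauchy–Schwarz and Definition 1, the latter columns contribute $O(\nu^{-\infty})$ in expectation. Thus the objective of an estimate, divided by $N$, almost surely has upper limit at most
$$r_\nu(\theta_\nu)+O(\nu^{-\infty})=O(\nu^{-1}).\tag{4.5}$$

*A lower bound.* The same normalized objective is at least $N^{-1}\sum_n\chi_n\rho(a_n,\hat S_N)$. By (4.1), this is at least $\lambda\operatorname{tr}(\hat Q_N\hat\Sigma_N)$, where $\hat Q_N$ projects onto $\hat S_N^\perp$ and $\hat\Sigma_N=N^{-1}\sum_n\chi_na_na_n^T$. As $N\to\infty$ and then $\nu\to\infty$, the matrix $\hat\Sigma_N$ tends to $\mathbb E\,yy^T$, whose range is $S$. The trace is therefore bounded away from zero outside the neighborhood $\{S_\theta:\theta\in\Theta\}$.

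Comparing with (4.5), we find that for large $\nu$, eventually $\hat S_N=S_{\hat\theta_N}$ with $\hat\theta_N\in\Theta$. The strong law holds uniformly on $\Theta$, because $\chi\rho$ is bounded and Lipschitz in $\theta$. Hence
$$\limsup_N r_\nu(\hat\theta_N)\le r_\nu(\theta_\nu)+O(\nu^{-\infty}).$$
Strong convexity gives $\limsup_N|\hat\theta_N-\theta_\nu|=O(\nu^{-\infty})$. Since $\operatorname{dist}(S_\theta,S)\asymp|\theta|$, the lemma follows from (4.3) and (4.4). □

**Lemma 8** (Single-column test). *If $\nabla g_j(y,S)\ne0$ for some $y\in I^M$ and some $S\ni y$, then the pair has order at most $j$. This holds in particular if $g_j(y,\cdot)$ is not constant on the $K$-dimensional subspaces containing $y$.*

*Proof.* Choose a basis $B$ of $S$ whose vectors are close to $y$ and have average $y$. Then $B>0$, and $y$ is in the relative interior of its cone. Put probability $1-\epsilon$ on $y$. Divide the rest among $K$ linearly independent vectors of $S$ sufficiently close to $y$. This defines a model, and $\mathbb E_y\nabla g_j\ne0$ for small $\epsilon$.

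The last assertion follows because the subspaces containing $y$ form a connected manifold. □

### 4.2 Two identities

Let $d=D_\varphi$, and write $U=1/\varphi''$.

**Lemma 9** (Trace identity). *For $(a,T)$ near $(y,S)$, put $w_i=U(\hat y_i)+U'(\hat y_i)(a_i-\hat y_i)$. There are smooth functions $h_i$, with $\sum_ih_i=K$, such that $\partial_i^2\rho=1/U(a_i)-h_i/w_i$. Consequently,*
$$\sum_iU(a_i)\,\partial_i^2\rho=M-K-\sum_i\frac{h_i}{w_i}\big(U(a_i)-w_i\big).\tag{4.6}$$
*At $(y,S)$, the $h_i$ are the diagonal entries of the orthogonal projector onto $\operatorname{diag}(U(y_i))^{-1/2}S$.*

*Proof.* Let $b_i^T$ be the rows of a basis of $T$, and put $v_i=b_i/U(\hat y_i)$. The normal equations are $\sum_i(\hat y_i-a_i)v_i=0$. Their Jacobian in the coefficients is $H=\sum_iw_iv_iv_i^T$. Thus $\partial_i\hat y_i=b_i^TH^{-1}v_i$.

Differentiating $\partial_i\rho=\varphi'(a_i)-\varphi'(\hat y_i)$ gives $\partial_i^2\rho=1/U(a_i)-v_i^TH^{-1}v_i$. Take $h_i=w_iv_i^TH^{-1}v_i$. These sum to $\operatorname{tr}(H^{-1}H)=K$. At $(y,S)$ we have $w_i=U(y_i)$, which gives the last assertion. □

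The difference $U(a_i)-w_i$ is the error of a tangent line to $U$. It is $O(|a-\hat y|^2)$, and it vanishes when $U$ is affine.

When $V=U$, we write $\mathcal A=\frac12\sum_iV(a_i)\partial_i^2$. For a subspace $S$ containing the all-ones vector $\mathbf 1$, let $\Pi$ and $Q$ be the orthogonal projectors onto $S$ and $S^\perp$, and define
$$\alpha(S)=\sum_i\Pi_{ii}^2,\qquad\beta(S)=\sum_{i,l}\Pi_{il}^3.$$

**Lemma 10** (Second coefficient). *Suppose that $V=U$, and fix $t\in I$. On the subspaces containing $\mathbf 1$,*
$$g_2(t\mathbf 1,S)=\mathrm{const}+\frac{V''}8\,\alpha(S)+\frac{\varphi'''}6\Big(\kappa_3-\frac32VV'\Big)\big(2\beta(S)-3\alpha(S)\big),\tag{4.7}$$
*with all scalar functions evaluated at $t$. If $2\le K\le M-2$, the functions $1,\alpha,\beta$ are linearly independent.*

*Proof.* Expanding (4.2) and applying the product rule gives, at $a=t\mathbf 1$,
$$\mathcal D_2=\frac12\mathcal A^2+\frac16\Big(\kappa_3-\frac32VV'\Big)\sum_i\partial_i^3-\frac18VV''\sum_i\partial_i^2 .$$
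We evaluate the three terms on $\rho$. Write $a=t\mathbf 1+e$ and $\hat y=t\mathbf 1+x$, so that $x=\Pi e+O(|e|^2)$.

For the first term, (4.6) gives
$$\mathcal A\rho=\frac{M-K}2-\frac{V''}{4V}\sum_i\Pi_{ii}(Qe)_i^2+O(|e|^3).$$
Hence at $e=0$,
$$\mathcal A^2\rho=-\frac{V''}4\sum_i\Pi_{ii}Q_{ii}=\frac{V''}4(\alpha-K).$$

For the second term, the Taylor expansion of the loss through degree three is
$$\frac{\varphi''}2|e-x|^2+\varphi'''\sum_i\Big(\frac{e_i^3}6-\frac{e_ix_i^2}2+\frac{x_i^3}3\Big).$$
Since $x\in S$, we have $|e-x|^2=|Qe|^2+O(|e|^4)$. The cubic part of $\rho$ is therefore obtained by putting $x=\Pi e$ in the sum. It follows that $\sum_i\partial_i^3\rho=\varphi'''(M-3\alpha+2\beta)$.

For the third term, $\sum_i\partial_i^2\rho=(M-K)/V$ does not depend on $S$. This proves (4.7).

For independence, let $m=M-K+2\ge4$. Given a unit vector $u\in\mathbb R^m$ orthogonal to $\mathbf 1_m$, take
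$$S=\operatorname{span}(\mathbf 1_m,u)\oplus\mathbb R^{K-2}.\tag{4.8}$$
Up to additive constants, $\alpha=\sum_iu_i^4$ and $\beta=(\sum_iu_i^3)^2$. Take $u$ proportional to $(1,-1)$, $(1,1,-1,-1)$ and $(2,-1,-1)$, padded with zeros. The resulting points $(\frac12,0)$, $(\frac14,0)$ and $(\frac12,\frac16)$ are not collinear. □

### 4.3 The classification

**Theorem 11** (Classification). *Let $D_\varphi$ and $(P_t)$ be admissible, and let $2\le K\le M-2$. If $\varphi''V$ is not constant on $I$, the order is $1$. If it is constant, there are three possibilities.*

- *If $V$ is not affine, the order is $2$.*
- *If $V$ is constant, the order is $\infty$.*
- *If $V$ is affine with slope $v\ne0$, the order is $k-1$, where $k\ge3$ is the least index for which*
$$\kappa_k(t)=k!\,2^{1-k}v^{k-2}V(t)\tag{4.9}$$
*fails at some $t\in I$. If (4.9) never fails, the order is $\infty$.*

By (2.2), condition (4.9) for all $k$ says that $V(a)\sim\mathrm{Fel}(V(t),v^2)$ under $P_t$, since this law is determined by its moments. In that case $D_\varphi(a;x)$ is a multiple of $\mathrm{KL}(V(a);V(x))$ on $I\times I$. So the two pairs of infinite order are those announced in §1.1.

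*Proof.* CASE I: $\omega=\varphi''V$ is not constant. Choose $t,t'$ with $\omega(t)\ne\omega(t')$, and let $y=(t,t,t',\dots,t')$. For $S\ni y$, Lemma 9 gives
$$g_1(y,S)=\frac12\sum_i\omega(y_i)(1-h_i).$$
Put $Z=\operatorname{diag}(U(y_i))^{-1/2}$. The vectors $f=(1,-1,0,\dots,0)$ and $f'=(0,0,1,-1,0,\dots,0)$ are orthogonal to $Zy$. Choose a $(K-1)$-dimensional space $W$ that contains $Zy$ and is orthogonal to both.

The choices $ZS=W+\mathbb Rf$ and $ZS=W+\mathbb Rf'$ give values of $g_1$ that differ by $|\omega(t)-\omega(t')|/2$. By Lemma 8 the order is $1$.

In the remaining cases we rescale $\varphi$ so that $U=V$. Then (4.6) gives
$$g_1(y,S_\theta)=\frac{M-K}{2}+O(|\theta|^2)\qquad\text{for }y\in S.$$
Thus $\nabla g_1=0$, and the order is at least $2$.

CASE II: $V$ is not affine. Choose $t$ with $V''(t)\ne0$. In (4.7), either the coefficient of $\beta$ is nonzero, or the coefficient of $\alpha$ is $V''(t)/8\ne0$. So $g_2(t\mathbf 1,\cdot)$ is not constant, and the order is $2$.

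CASE III: $V$ is constant. Then $\rho$ is locally quadratic in $a$. For $j\ge2$, every term of $\mathcal D_j$ involves at least three derivatives. Hence $g_j=0$, and the order is $\infty$.

CASE IV: $V$ is affine with slope $v\ne0$. Let $\mathcal D_j^*$ be the operators (4.2) formed from the cumulants (4.9). Applied to $f(a)=e^{\xi^Ta}$, they give
$$G(s,y):=\sum_js^j\mathcal D_j^*f(y)=\exp\Big(\xi^Ty+\sum_iV(y_i)\frac{s\xi_i^2}{2-sv\xi_i}\Big).$$
Direct differentiation, with $\mathcal A$ acting on $y$, shows that
$$\partial_sG=G\sum_i\frac{2V(y_i)\xi_i^2}{(2-sv\xi_i)^2}=\mathcal AG.$$
A differential operator is determined by its action on exponentials, so $\mathcal D_j^*=\mathcal A^j/j!$. By (4.6), $\mathcal A\rho=(M-K)/2$ identically near $(y,S)$. Therefore $\mathcal D_j^*\rho=0$ for all $j\ge2$. If (4.9) never fails, the order is $\infty$.

Otherwise, let $k$ be the first index at which it fails. Since $\mathcal D_j$ involves only $\kappa_2,\dots,\kappa_{j+1}$, we have $\mathcal D_j=\mathcal D_j^*$ for $j\le k-2$. So the order is at least $k-1$. Choose $t$ at which the left side of (4.9) minus the right side is $\Delta\ne0$. Then
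$$g_{k-1}(t\mathbf 1,S)=\frac{\Delta}{k!}\sum_i\partial_i^k\rho(t\mathbf 1,S).$$

Let $S$ consist of the vectors that are constant on the blocks of a partition with block sizes $m_1,\dots,m_K$. The fitted values are the block means $\bar a_l$, so $\rho=\sum_i\varphi(a_i)-\sum_lm_l\varphi(\bar a_l)$. Hence
$$\sum_i\partial_i^k\rho(t\mathbf 1,S)=\varphi^{(k)}(t)\Big(M-\sum_lm_l^{2-k}\Big).$$
Here $\varphi^{(k)}(t)\ne0$, because $\varphi''$ is the reciprocal of a nonconstant affine function.

Take $K-2$ singleton blocks, and split the remaining $m\ge4$ indices as $(1,m-1)$ or as $(2,m-2)$. The two values differ, because
$$1+(m-1)^{2-k}>1\ge2^{2-k}+(m-2)^{2-k}.$$
By Lemma 8 the order is $k-1$. □

The restriction $K\ge2$ is needed. At rank one, the KL minimizer is proportional to the vector of row sums of $A$, and is consistent under any nonnegative unbiased noise.

### 4.4 Further generalizations

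One might hope to raise the order by leaving the Bregman class. For exponential families this does not help.

**Theorem 12** (General losses). *Let $d$ and $(P_t)$ be admissible, and let $2\le K\le M-2$. Define $\varphi$ on $I$ by $\varphi''(t)=\partial_a^2d(t,t)$.*

1. *The order is at least $2$ if and only if $\varphi''V$ is constant and, locally on $I$,*
$$d(a,x)=D_\varphi(a;x)+O((a-x)^4).$$
2. *If $(P_t)$ is a natural exponential family with nonconstant variance function, the order is at most $2$.*

*Proof.* The losses $d$ and $D_\varphi$ have the same quadratic part. Suppose that, for some $k\ge3$,
$$d(a,x)=D_\varphi(a;x)+\gamma_k(x)(a-x)^k+O(|a-x|^{k+1}).$$
Write $a=y+e$ with $y=Bc$. The residuals $a-\hat y$ of the two losses have the same linear part $z$ in $(e,\theta)$. Evaluating each objective at the other's minimizer gives
$$\rho_d-\rho_\varphi=\sum_i\gamma_k(y_i)z_i^k+O(|(e,\theta)|^{k+1}).\tag{4.10}$$
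At $y=t\mathbf 1$ we have $z=Qe-B_\perp\theta c$.

The expansion always holds with $k=3$. So $g_1(y,S)$ is the same for both losses when $y\in S$. Case I shows that the order is $1$ unless $\varphi''V$ is constant, and we may normalize this constant to $1$.

At $y=t\mathbf 1$, equation (4.10) adds to $g_1(y,S_\theta)$ the linear term
$$-3V(t)\gamma_3(t)\sum_iQ_{ii}(B_\perp\theta c)_i.$$
For the subspace (4.8) with $u\propto(1,-1,0,\dots,0)$, the vector $(Q_{ii})_i$ is not in $S$. So if $\gamma_3(t)\ne0$, Lemma 8 gives order $1$. If $\gamma_3\equiv0$, then (4.10) holds with $k=4$. In that case $\nabla g_1$ vanishes whenever $y\in S$, as it does for $D_\varphi$. This proves the first claim.

For the second claim we may assume that $\varphi''V=1$ and $\gamma_3\equiv0$. By (4.10), the expression (4.7) changes by
$$3V^2\gamma_4\sum_iQ_{ii}^2=3V^2\gamma_4\,(M-2K+\alpha).$$
The coefficient of $\beta$ is unchanged. In a natural exponential family $\kappa_3=VV'$, and here $\varphi'''=-V'/V^2$. That coefficient is therefore $V'^2/(6V)$, which is nonzero at some $t$. Lemmas 8 and 10 complete the proof. □

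For the reversed divergence in Problem (P1) of Sra and Dhillon,
$$D_\varphi(x;a)=D_\varphi(a;x)+\tfrac16\varphi'''(x)(a-x)^3+O((a-x)^4).$$
So, under the hypotheses of Theorem 12, (P1) has order $1$ for every noise family unless $\varphi$ is quadratic on $I$.

## 5 Examples

### 5.1 Familiar NNMA problems

Table 1 lists some consequences of Theorems 11 and 12.

| Noise | Loss | Order |
|---|---|---|
| Any admissible law of constant variance | Least squares | $\infty$ |
| Poisson | Least squares | 1 |
| Poisson | Squared Hellinger | 1 |
| Poisson | KL | 2 |
| Gamma with fixed shape | KL | 1 |
| Gamma with fixed shape | Itakura–Saito | 2 |
| Feller | KL | $\infty$ |

Table 1: Orders of some NNMA problems, for $2\le K\le M-2$.

### 5.2 Reweighted NNMA for Poisson counts

Theorem 12 rules out repairing Poisson NNMA with another admissible loss. We can change the noise instead. Given counts $q_{in}\sim\mathrm{Poisson}(\nu y_{in})$ and an integer $L\ge1$, proceed as follows.

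1. Make $L$ copies of each column.
2. In every copy, independently replace each count $q$ by a Gamma variable of shape $q$ and scale $1$. Leave zeros unchanged.
3. Solve the ordinary KL-divergence NNMA problem for the resulting $M\times NL$ matrix.

Dividing the data by $\nu$ does not affect $\hat B$, and we do so below. Each new entry then has law $\mathrm{Fel}(y_{in},2/\nu)$. The proof of Theorem 6 uses independence between columns only through the strong law, which applies to the blocks of $L$ copies. Hence, under the hypotheses of (3.5) on $B$ and $c$, every limit point satisfies
$$\mathbb E_y\min_{c'\ge0}\mathrm{KL}(y;\hat Bc')\le\frac{4K\,9^K}{\nu}\;\mathbb E\,e^{-\nu\Lambda(c)/1568}.$$

The next theorem measures the cost of the added noise. Let $\mathcal J=\nabla^2r_\infty(0)$ for the KL loss, and let $\theta_\nu$ be the center in Lemma 7 for Poisson noise.

**Theorem 13** (Cost of reweighting). *Fix $L$ and a model with $K<M$. Let $N,\nu\to\infty$ with $\log N=o(\nu)$. With probability tending to one, the KL problems for the original and reweighted counts have minimizers, with uniquely determined column spaces $S_{\hat\theta}$ and $S_{\tilde\theta}$. Moreover,*
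$$\sqrt{N\nu}\,(\hat\theta-\theta_\nu)\Rightarrow\mathcal N(0,\mathcal J^{-1}),\qquad \sqrt{N\nu}\;\tilde\theta\Rightarrow\mathcal N\big(0,(1+1/L)\mathcal J^{-1}\big).$$
*For a model of order $2$, the center $\theta_\nu$ can be dropped if and only if $N=o(\nu^3)$.*

*Proof.* We treat both data sets together. Let $\theta^\circ$ be the center from Lemma 7 for the relevant noise, and let $\hat r(\theta)$ be the empirical average of $\chi\rho(a,S_\theta)$.

By Chernoff's bound and $\log N=o(\nu)$, all the indicators $\chi$ equal one with probability tending to one. Also $\hat r\to r_\infty$ in $C^2(\Theta)$ in probability, and $\hat\Sigma_N\to\mathbb E\,yy^T$ in probability. The lower bound in Lemma 7 excludes subspaces outside $\{S_\theta:\theta\in\Theta\}$. Inside this set, $B_\theta$ attains the value $\hat r(\theta)$. So, with probability tending to one, the minimizing subspace is given by the unique minimizer $\theta^*$ of $\hat r$. A Taylor expansion gives
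$$\theta^*-\theta^\circ=-(\mathcal J+o_P(1))^{-1}\nabla\hat r(\theta^\circ).$$

The summands of $\nabla\hat r(\theta^\circ)$ have mean zero, by the definition of $\theta^\circ$. With $\Gamma(y)=\partial_a\nabla\rho(y,S)$, they equal
$$\Gamma(y)(a-y)+O(|\theta^\circ|+|a-y|^2).$$
The remainders have mean zero and variance $O(\nu^{-2})$. Their average is therefore $o_P((N\nu)^{-1/2})$.

An original column has conditional covariance $\operatorname{diag}(y)/\nu$. The average of its $L$ reweighted copies has $1+1/L$ times that covariance. To identify the limit, note that the quadratic part of $\rho(y+e,S_\theta)$ is
$$\tfrac12\big|Q_y\operatorname{diag}(y)^{-1/2}(e-B_\perp\theta c)\big|^2,$$
where $Q_y$ projects onto the orthogonal complement of $\operatorname{diag}(y)^{-1/2}S$. Hence $\mathbb E[\Gamma\operatorname{diag}(y)\Gamma^T]=\mathcal J$. The fourth moments of $\sqrt\nu(a-y)$ are bounded, so Lyapunov's theorem, applied to the $N$ independent blocks, gives both limits centered at $\theta^\circ$.

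It remains to bound $\theta^\circ$ for the reweighted data. Put $f(a)=\nabla\rho(a,S)$ and $\sigma=2/\nu$. Then $f(y)=0$, and differentiating (4.6) in $\theta$ gives $\sum_ia_i\partial_i^2f=0$. Let $\tau$ be the exit time of the diffusion (2.3) from the ball of radius $\eta$ around $y$. Itô's formula gives $\mathbb E\,f(a(\sigma\wedge\tau))=0$. Therefore
$$|\nabla r_\nu(0)|=\big|\mathbb E[\chi f(a(\sigma))]\big|=O(\Pr\{\tau\le\sigma\}).$$
Up to time $\sigma\wedge\tau$, each coordinate is a continuous martingale with quadratic variation $O(\sigma)$. The exponential martingale inequality bounds the last probability by $O(e^{-\lambda\nu})$ for some $\lambda>0$. By (4.4), $\sqrt{N\nu}\,\theta^\circ\to0$.

Finally, for the original data on a model of order $2$, we have $\sqrt{N\nu}\,|\theta_\nu|\asymp\sqrt{N/\nu^3}$. □

## 6 Brief literature review

### 6.1 Choice of divergence

The correspondence between Bregman divergences and exponential families is developed by Banerjee et al. [2005]. Sra and Dhillon [2006] base their recommendation on the clustering results of that paper. Likelihood matching continues to motivate NNMA objectives [Févotte and Idier, 2011; James et al., 2026]. Dikmen and Févotte [2012] point out the statistical difficulty of estimating $B$ and $C$ jointly, and integrate $C$ out under a prior. We know of no earlier classification of divergences by their limiting error, and no earlier connection between KL-divergence NNMA and Feller noise.

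### 6.2 Incidental parameters

The inconsistency of joint maximum likelihood goes back to Neyman and Scott [1948]. For panel data with $\nu$ observations per nuisance parameter, the bias is typically of order $1/\nu$. Corrections that lead to the condition $N=o(\nu^3)$ are given by Li et al. [2003] and Hahn and Newey [2004]. Dhaene and Jochmans [2015] remove further terms by jackknifing, and Chen et al. [2021] treat nonlinear factor models. Lemma 7 and the limit argument in Theorem 13 use the standard methods of this literature. The first-order cancellation for matched divergences resembles the reduced bias of empirical likelihood [Newey and Smith, 2004].

The consistency of unconstrained least squares under constant variance is classical [Gleser, 1981]. For count data, methods based on corrected second moments estimate the signal subspace consistently even at fixed $\nu$ [Arora et al., 2012; Liu et al., 2018]. Consistent estimation was therefore already possible by other means. The correction of §5.2 retains the KL-divergence NNMA problem and, up to the factor $1+1/L$, the asymptotic covariance of maximum likelihood.

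### 6.3 Ideas used in the proofs

Theorem 4 is a counterpart of the Gaussian degrees-of-freedom formulas of Stein [1981] and Meyer and Woodroofe [2000]. When $B$ is the identity, it amounts to the exponentially small bias of the entropy estimator of Grassberger [1988]. Exponential reweighting of observations is the Bayesian bootstrap of Rubin [1981]. Here it is applied within each column, and it serves to remove bias. The invariants $\alpha$ and $\beta$ also appear in Bartlett corrections for generalized linear models [Cordeiro, 1983]. The Feller law is a scaled noncentral chi-squared law with zero degrees of freedom [Siegel, 1979].
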